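# Selectivity Functions are Learnable from Subquadratically Many Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many training queries are needed to learn the selectivity function of a range space. Hu et al. (SIGMOD 2022) proved that $\tilde O(\epsilon^{-\lambda-3})$ queries suffice for excess mean square loss $\epsilon$ when the VC-dimension is $\lambda$. We show that least squares over mixtures of data distributions needs only
$$O\big(\epsilon^{-2+1/(\lambda+1)}\log^{\lambda/(\lambda+1)}(1/\epsilon)\big)$$
queries, and that the exponent is optimal for every $\lambda$. The logarithmic factor is necessary for VC-dimension 2, and for every integer $\lambda\ge2$ if $\lambda$ denotes the exponent of the shatter function. We also obtain the exact order for orthogonal range, linear inequality and distance-based queries. All bounds improve as the noise decreases, down to $\tilde O(1/\epsilon)$ for exact selectivities.

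## 1 INTRODUCTION

We study the sample complexity of query-driven selectivity estimation. A learner sees random range queries with their observed selectivities. It must output a data distribution that predicts the selectivity of new queries almost as well as the best model in a given family.

Hu, Liu, Xiu, Agarwal, Panigrahi, Roy and Yang [14] formalized this task and proved that $\tilde O(\epsilon^{-\lambda-3})$ samples suffice in VC-dimension $\lambda$. Later work on selectivity learning treats this as the state of the art [30]. General learning theory gives more. Entropy bounds for convex hulls [5, 10, 28] yield $O(\epsilon^{-2+1/(d+1)})$, where $d$ is the exponent of the *dual* shatter function. With the general bound $d<2^{\lambda+1}$ [4], the exponent becomes $2-2^{-\lambda-1}$.

**Our Contributions.** We prove that the optimal exponent is $2-1/(\lambda+1)$. The table gives worst-case bounds for constant failure probability, with $\mathsf L=\log(1/\epsilon)$.

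| Range space | Hu et al. [14] | This paper |
|---|---|---|
| VC-dimension 1 | $\tilde O(\epsilon^{-4})$ | $\Theta(\epsilon^{-3/2})$ |
| VC-dimension 2 | $\tilde O(\epsilon^{-5})$ | $\Theta(\epsilon^{-5/3}\mathsf L^{2/3})$ |
| VC-dimension $\lambda\ge3$ | $\tilde O(\epsilon^{-\lambda-3})$ | $\epsilon^{-2+1/(\lambda+1)}$, within a factor $O(\mathsf L^{\lambda/(\lambda+1)})$ |
| Integer shatter exponent $\lambda\ge2$ | – | $\Theta(\epsilon^{-2+1/(\lambda+1)}\mathsf L^{\lambda/(\lambda+1)})$ |
| Orthogonal ranges in $\mathbb R^d$, $d\ge2$ | $\tilde O(\epsilon^{-2d-3})$ | $\Theta(\epsilon^{-3/2}\mathsf L^{d-1/2})$ |
| Halfspaces in $\mathbb R^d$ | $\tilde O(\epsilon^{-d-4})$ | $\Theta(\epsilon^{-2+1/(d+1)})$ |
| Balls in $\mathbb R^d$ | $\tilde O(\epsilon^{-d-5})$ | $\Theta(\epsilon^{-2+1/(d+1)})$ |

We also determine the effect of noise. If the best model has loss at most $\eta$, the leading term is $\epsilon^{-1}(\eta/\epsilon)^{\lambda/(\lambda+1)}$, up to the logarithm. The generic low-noise bound [25] has $\eta/\epsilon$ to the first power.

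The upper bound uses a minimax argument to split all selectivity functions, by one linear map, into a part of low effective dimension and a short remainder. The lower bounds for abstract range spaces come from pairwise independent hash families. For VC-dimension 2 we use affine maps with a symmetric matrix.

**Roadmap.** Section 2 states the two theorems, derives their implications and proves them. Section 3 identifies algorithms that attain the bounds. Section 4 discusses related work, and Section 5 lists the remaining gaps.

## 2 SAMPLE COMPLEXITY OF QUERY SELECTIVITY

Let $\Sigma=(X,\mathcal R)$ be a range space. A distribution $D$ on $X$ has the selectivity function $s_D(R)=\Pr_{x\sim D}[x\in R]$. For a family $\mathscr D$ of distributions, put $\mathcal S=\{s_D:D\in\mathscr D\}$. Logarithms are natural, and we make the usual measurability assumptions on suprema.

### 2.1 The Learning Framework

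**Learnability.** Training samples $(R_i,s_i)$ are drawn independently from an arbitrary distribution $Q$ on $\mathcal R\times[0,1]$. Define
$$\mathrm{er}_Q(f)=\mathbb E(f(R)-s)^2,\qquad \mathrm{opt}_Q=\inf_{f\in\mathcal S}\mathrm{er}_Q(f).$$
A procedure *$(\epsilon,\delta)$-learns at noise level $\eta$* if, whenever $\mathrm{opt}_Q\le\eta$, its output has loss at most $\mathrm{opt}_Q+\epsilon$ with probability at least $1-\delta$. The case $\eta=1$ is the agnostic setting of [14]. Throughout,
$$0<\epsilon\le\tfrac1{16},\qquad 0<\delta\le\tfrac14,\qquad 0\le\eta\le1,\qquad K=2+\eta/\epsilon .$$
By *empirical risk minimization* (ERM) we mean any procedure that returns a member of $\mathcal S$ whose mean square loss on the sample is within $\zeta=10^{-4}\epsilon$ of the infimum. It need not know $\eta$.

**Shatter functions.** Let $\pi(k)$ be the largest number of subsets that ranges cut out of $k$ objects. Let $\pi^*(k)$ be the largest number of membership patterns that objects have in $k$ ranges. VC-dimension at most $\lambda$ implies $\pi(k)=O(k^\lambda)$. Hidden constants depend only on $\lambda$ or $d$ and on the constant in the assumed shatter bound.

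**Theorem 2.1.** *Let $\mathscr D$ be convex. Then ERM $(\epsilon,\delta)$-learns at noise level $\eta$ from any number of samples $n\ge n_0$, where*
$$n_0=O\Big(\frac1\epsilon\Big(\Phi(K)+\log\frac1{\epsilon\delta}\Big)\Big),$$
*in each of the following cases.*

- *(a) $\pi(k)=O(k^\lambda)$ with $\lambda\ge1$, and $\Phi(K)=(K\log K)^{\lambda/(\lambda+1)}$. This includes every range space of VC-dimension $\lambda$.*
- *(b) $\pi^*(k)=O(k^d)$ with $d\ge1$, and $\Phi(K)=K^{d/(d+1)}$.*
- *(c) The ranges are the axis-parallel boxes in $\mathbb R^d$ with $d\ge2$, and $\Phi(K)=K^{1/2}\log^{d-1/2}K$.*

**Theorem 2.2.** *Let $\mathscr D$ consist of all distributions. Any procedure that $(\epsilon,\delta)$-learns at noise level $\eta$, even a randomized one with output outside $\mathcal S$, needs*
$$\Omega\Big(\frac1\epsilon\Big(\Phi(K)+\log\frac1\delta\Big)\Big)$$
*samples in each of the following cases.*

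- *(i) For each integer $\lambda\ge1$, some range space of VC-dimension at most $\lambda$, with $\Phi(K)=K^{\lambda/(\lambda+1)}$.*
- *(ii) Some range space of VC-dimension at most 2, with $\Phi(K)=(K\log K)^{2/3}$.*
- *(iii) For each integer $\lambda\ge2$, some range space with $\pi(k)=O(k^\lambda)$, with $\Phi(K)=(K\log K)^{\lambda/(\lambda+1)}$.*
- *(iv) Halfspaces in $\mathbb R^d$, and balls in $\mathbb R^d$, with $\Phi(K)=K^{d/(d+1)}$.*
- *(v) Boxes in $\mathbb R^d$ for $d\ge2$, with $\Phi(K)=K^{1/2}\log^{d-1/2}K$.*

**Remark.** For the same $\Phi$, the two bounds agree up to a constant factor whenever $\eta\ge\epsilon\log^2(1/\epsilon)$ or $\delta\le\epsilon$. In particular they agree in the agnostic setting.

If $\mathscr D$ is not convex, run ERM over its finite mixtures. This can only lower $\mathrm{opt}_Q$, so the guarantee holds against every family $\mathscr D$. If the output must belong to a nonconvex $\mathscr D$, the worst-case answer is the standard $\Theta(\epsilon^{-2}\log(1/\delta))$. The upper bound holds because the convex hull of the dual class has Rademacher complexity $O(n^{-1/2})$. For the lower bound, take two point masses separated by a range whose label is a coin of bias $\pm\epsilon$.

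### 2.2 Implications of Theorems 2.1 and 2.2

We take $\eta=1$ and $\delta$ constant.

**Orthogonal Range Queries.** Parts (c) and (v) give $\Theta(\epsilon^{-3/2}\log^{d-1/2}(1/\epsilon))$ for $d\ge2$. The number of attributes does not affect the power of $\epsilon$.

**Linear Inequality and Distance-Based Queries.** An arrangement of $k$ hyperplanes or spheres has $O(k^d)$ cells. Parts (b) and (iv) give $\Theta(\epsilon^{-2+1/(d+1)})$. This also covers intervals on the line.

**Semi-algebraic Range Queries.** For a bounded number of polynomials of bounded degree, $\pi^*(k)=O(k^d)$ [20]. The upper bound for halfspaces therefore still applies.

**VC-dimension one.** Fix $k$ ranges, and associate with each object the set of those containing it. Complement the sets that include the first range. Since no two objects are shattered, the resulting family is laminar. Hence $\pi^*(k)=O(k)$, and parts (b) and (i) give $\Theta(\epsilon^{-3/2})$.

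### 2.3 Proof of Theorem 2.1

In all three cases, both $\Sigma$ and its dual have finite VC-dimension [4], and hence polynomial shatter functions. We use symmetrization, contraction, Dudley's entropy integral and Bousquet's inequality [9], together with three known facts.

- **Packing** ([13]; [16, §5.3]). Suppose $\pi(k)=O(k^a)$ with $a\ge1$, and let $\mu$ be a finitely supported distribution on objects. Any family of ranges with pairwise $\mu(R\oplus R')\ge t$ has $O(t^{-a})$ members.
- **Approximations** [17]. For each $v$ there is a $p<2$ with the following property. In VC-dimension at most $v$, every finite multiset of objects has a sub-multiset of size $O(t^{-p})$ that preserves the fraction of objects in each range up to $\pm t$.
- **Convex hulls** ([5]; [28, Theorem 2.6.9]). Suppose a subset of a Euclidean unit ball has covering numbers $O(u^{-V})$ at every radius $u\le 1$. Then its convex hull has log-covering numbers $O(u^{-2V/(V+2)})$, independently of the dimension.

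We begin with a fixed sample. Fix ranges $R_1,\dots,R_n$ and a vector $\xi\in\mathbb R^n$, which will later hold the residuals. Define
$$a_x=(\xi_i\mathbf 1[x\in R_i])_{i\le n},\qquad \mathcal A=\{a_x:x\in X\}.$$
The set $\mathcal A$ is finite, and its convex hull contains $(\xi_is_D(R_i))_{i\le n}$ for every $D$. Give index $i$ the weight $w_i=\xi_i^2$.

**Lemma 2.3.** *Let $\|\xi\|=1$ and $m\ge2$. Put $t=m^{-1/\lambda}$ in case (a) and $t=m^{-1}\log^{2d-2}m$ in case (c). There is a symmetric matrix $M$ with $0\preceq M\preceq I$ and $\operatorname{tr}M=O(m)$ such that $\|(I-M)a_x\|^2=O(t)$ for all $x$.*

*Proof.* *Case (a).* Keep one object for each member of $\mathcal A$, and let $\mu$ be any distribution on these objects. Choose a maximal subfamily of the $R_i$ with pairwise $\mu(R\oplus R')\ge t$. By the packing bound it has at most $Cm$ members, with $C$ independent of $\mu$. Each $i$ has a member $R_{c(i)}$ with $\mu(R_i\oplus R_{c(i)})<t$.

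Let $\Pi$ be the orthogonal projection onto the span of the vectors $(\xi_i\mathbf 1[c(i)=j])_i$, one for each member $R_j$. This span contains $(\xi_i\mathbf 1[x\in R_{c(i)}])_i$ for every $x$. Therefore
$$\mathbb E_{x\sim\mu}\,a_x^{\top}(I-\Pi)a_x\le\sum_iw_i\,\mu(R_i\oplus R_{c(i)})\le t .$$
The matrix $\Pi$ belongs to the compact convex set $\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le Cm\}$. The left side is affine in $\mu$ and in the matrix. By the minimax theorem, a single $M$ in this set satisfies $a_x^\top(I-M)a_x\le t$ for all $x$. The claim follows since $(I-M)^2\preceq I-M$.

*Case (c).* We construct a subspace of dimension $O(m)$ within squared distance $O(t)$ of every $a_x$, and let $M$ be the projection onto it. For $R_i=\prod_j[\alpha_{ij},\beta_{ij}]$,
$$\mathbf 1[x\in R_i]=\prod_{j=1}^d\big(\mathbf 1[\alpha_{ij}\le x_j]-\mathbf 1[\beta_{ij}<x_j]\big).$$
Up to sign, each of the $2^d$ terms of the expansion indicates a set of indices that is an intersection of $d$ prefixes. The $d$ underlying linear orders do not depend on $x$. It suffices to treat one term and add up the resulting subspaces.

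Let $\ell\ge1$ be an integer, $\tau=2^{-\ell}$ and $h=(\ell+1)^{d-1}$. Put into the subspace the unit vectors of the at most $1/\tau$ indices of weight above $\tau$. Discard these indices and those of weight zero. For each remaining $i$, let $z_j(i)\in[0,1)$ be the weight of its predecessors in order $j$.

A prefix of weight $\theta$ equals $\{i:z_j(i)<\theta\}$. Rounding $\theta$ down to a multiple of $\tau$ loses weight at most $\tau$. The rounded interval is a disjoint union of at most $\ell$ dyadic intervals of length at least $\tau$. For each product of $d-1$ such intervals, call the set of $i$ with $(z_1(i),\dots,z_{d-1}(i))$ in that product a *cell*. Every index lies in $h$ cells.

Cut each cell, along the last order, into consecutive blocks of weight in $[\tau,2\tau]$ and a final remainder of weight below $\tau$. There are at most $h/\tau$ blocks. Add to the subspace the restriction of $\xi$ to each block.

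Apart from weight $(d-1)\tau$, an intersection of $d$ prefixes is a disjoint union of at most $h$ prefixes of cells. Each of these is a union of blocks apart from weight $2\tau$. So the dimension is $O(h/\tau)$ and the squared distance is $O(h\tau)$. Take the least $\ell$ with $h/\tau\ge m$. Then $h/\tau=O(m)$ and $h\tau\le h^2/m=O(t)$. ∎

Define $\psi(m)$ to be $m^{-1/\lambda}\log m$ in case (a), $m^{-1/d}$ in case (b), and $m^{-1}\log^{2d-1}m$ in case (c). Let $\sigma$ be a vector of independent uniform signs.

**Lemma 2.4.** *For all $\xi$, all $y_0\in\operatorname{conv}\mathcal A$, $r\ge0$ and $m\ge2$,*
$$\mathbb E_\sigma\sup_{y\in\operatorname{conv}\mathcal A,\ \|y-y_0\|\le r}\langle\sigma,y-y_0\rangle=O\big(r\sqrt m+\|\xi\|\sqrt{\psi(m)}\big).$$

*Proof.* By scaling, assume $\|\xi\|=1$. Then $\|a_x-a_{x'}\|^2$ is the weight of the ranges containing exactly one of $x,x'$. The packing bound for the dual space shows that $\mathcal A$ has covering numbers $(2/u)^{O(1)}$ for $u\le1$. In case (b) they are $O(u^{-2d})$.

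In cases (a) and (c), take $M$ from Lemma 2.3 and write
$$\langle\sigma,y-y_0\rangle=\langle M\sigma,y-y_0\rangle+\langle\sigma,(I-M)y\rangle-\langle\sigma,(I-M)y_0\rangle .$$
The first term is at most $r\|M\sigma\|$, whose mean is at most $r\sqrt{\operatorname{tr}M^2}=O(r\sqrt m)$. The third term has mean zero. The second is at most $\max_{a\in\mathcal A}\langle\sigma,(I-M)a\rangle$.

Since $I-M$ is a contraction, $(I-M)\mathcal A$ also has covering numbers $(2/u)^{O(1)}$. It lies in a ball of radius $\rho=\min\{1,O(\sqrt t)\}$. Dudley's integral bounds the expected maximum by
$$O\Big(\int_0^\rho\sqrt{\log(2/u)}\,du\Big)=O(\sqrt{t\log m})=O(\sqrt{\psi(m)}).$$

In case (b), the convex hull has log-covering numbers $O(u^{-2d/(d+1)})$, so Dudley's integral gives $O(r^{1/(d+1)})$. Finally,
$$r^{1/(d+1)}=(r\sqrt m)^{1/(d+1)}\big(m^{-1/(2d)}\big)^{d/(d+1)}\le r\sqrt m+m^{-1/(2d)}.\qquad∎$$

We now pass to a random sample. Set $m=2+\Phi(K)$. In each of the three cases, substitution gives
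$$K\psi(m)=O(m).\tag{1}$$
Choose $f^*\in\mathcal S$ with $\mathrm{er}_Q(f^*)\le\mathrm{opt}_Q+\zeta^2/4$. Let $G=\mathcal S-f^*$, a convex class of $[-1,1]$-valued functions containing $0$. Write $P$ for expectation under $Q$ and $P_n$ for the sample mean. The residual $\xi=s-f^*(R)$ satisfies $|\xi|\le1$ and $P\xi^2\le K\epsilon$.

**Lemma 2.5.** *Let $Z=\sup\{(P_n-P)(\xi g):g\in G,\ Pg^2\le\epsilon\}$ and $m'=m+\log(1/\delta)$. With probability at least $1-\delta/2$,*
$$Z=O\big(\sqrt{\epsilon m'/n}+m'/n\big).$$

*Proof.* With suprema over the same functions $g$, put
$$W=\mathbb E\sup_g\sum_i\sigma_i\xi_ig(R_i),\qquad r^2=\sup_g\sum_i\xi_i^2g(R_i)^2 .$$
Symmetrization gives $n\,\mathbb EZ\le2W$. Symmetrization and contraction give $\mathbb Er^2\le n\epsilon+4W$, because $u\mapsto u^2$ is 2-Lipschitz on $[-1,1]$.

Apply Lemma 2.4 conditionally on the sample, with $y_0=(\xi_if^*(R_i))_i$. By Jensen's inequality,
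$$W=O\big(\sqrt{m(n\epsilon+4W)}+\sqrt{nK\epsilon\,\psi(m)}\big).$$
By (1), this implies $W=O(\sqrt{mn\epsilon}+m)$.

The functions $\xi g$ are bounded by 1 and have variance at most $\epsilon$. Bousquet's inequality therefore gives $Z\le2\mathbb EZ+O(\sqrt{\epsilon u/n}+u/n)$ with probability at least $1-e^{-u}$. Take $u=\log(2/\delta)$. ∎

The next lemma controls the quadratic part of the loss, at a cost that does not involve the noise.

**Lemma 2.6.** *For $n\ge2$, with probability at least $1-\delta/2$, every $g\in G$ satisfies*
$$Pg^2\le200\,P_ng^2+O(\log(n/\delta)/n).$$

*Proof.* Any $2n$ ranges divide $X$ into $n^{O(1)}$ membership classes. Move the mass of each class to one representative, round the masses to rationals, and apply the approximation theorem. Counting the resulting multisets shows that, on these ranges, $G$ has a $(t/4)$-cover in the maximum norm of size
$$N_t=\exp(O(t^{-p}\log n)),\qquad p<2 .$$

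Fix $t\le1/2$ and $a\ge8$, and let $k_g=\#\{i:|g(R_i)|>t/2\}$. Let $E$ be the event that some $g$ has
$$nP(|g|>t)>8k_g+a .$$
Draw a second sample $R'_1,\dots,R'_n$, and let $k'_g=\#\{i:|g(R'_i)|>t\}$. For a witness $g$ of $E$, Chebyshev's inequality shows that $k'_g$ is at least half its mean with probability at least $1/2$. So, with probability at least $\Pr[E]/2$, some $g$ has $k'_g>4k_g+a/2$.

Condition on the unordered pairs $\{R_i,R'_i\}$ and fix a cover. Each cover element $\tilde g$ defines the set $I$ of positions where $|\tilde g|>3t/4$. If $\tilde g$ approximates a function $g$ as above, then $|I|>a/2$ and more than four fifths of $I$ lies in the second sample.

The difference between the two sample counts of $I$ is a sum of at most $|I|$ independent signs. By Hoeffding's inequality, it exceeds $0.6|I|$ with probability at most $e^{-0.18|I|}$. Hence $\Pr[E]\le2N_te^{-0.09a}$.

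Use this for $t=2^{-j}$ and $a_j=C(2^{pj}\log n+j+\log(1/\delta))$, for all $j\ge1$. If $C$ is large, the failure probabilities sum to at most $\delta/2$. Outside these events,
$$Pg^2\le4\sum_{j\ge1}4^{-j}P(|g|>2^{-j})\le32\sum_{j\ge1}4^{-j}P_n(|g|>2^{-j-1})+\frac4n\sum_{j\ge1}4^{-j}a_j .$$
The first sum on the right is at most $\frac{16}3P_ng^2$. The second is $O(\log(n/\delta))$ because $p<2$. ∎

*Proof of Theorem 2.1.* The true and empirical losses of $f^*+g$, relative to $f^*$, are
$$\mathcal E(g)=Pg^2+B(g),\qquad \mathcal E_n(g)=P_ng^2+B(g)-2(P_n-P)(\xi g),$$
where $B(g)=-2P(\xi g)$. For $\theta=\zeta/2$ we have $\theta g\in G$, so
$$-\zeta^2/4\le\mathcal E(\theta g)\le\theta^2+\theta B(g).$$
Thus $B(g)\ge-\zeta$ for all $g\in G$.

Let $n\ge n_0$, with a sufficiently large constant in $n_0$. By Lemmas 2.5 and 2.6, with probability at least $1-\delta$ we have $Z\le\zeta$ and $P_ng^2\ge Pg^2/200-\zeta$ for all $g\in G$.

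Let ERM return $f^*+\hat g$, so that $\mathcal E_n(\hat g)\le\zeta$. Suppose that $\mathcal E(\hat g)>\epsilon/2$. Some $g$ on the segment from $0$ to $\hat g$ has $\mathcal E(g)=\epsilon/2$. Convexity of $\mathcal E_n$ gives $\mathcal E_n(g)\le\zeta$. On the other hand, $Pg^2\le\epsilon/2+\zeta\le\epsilon$, and so
$$\mathcal E_n(g)\ge\frac{Pg^2}{200}+B(g)-3\zeta\ge\frac{\mathcal E(g)}{200}-4\zeta=21\zeta .$$
This is a contradiction. The output therefore has loss at most $\mathrm{opt}_Q+\zeta^2/4+\epsilon/2<\mathrm{opt}_Q+\epsilon$. ∎

### 2.4 Proof of Theorem 2.2

We start with the confidence term. Every range space below has ranges $R,R_0$ and objects $x_0,x_1\notin R_0$ with $x_1\in R$ and $x_0\notin R$. Query $R$ with probability $8\epsilon$ and $R_0$ otherwise. Take exact labels from the point mass at $x_0$ or at $x_1$.

If $R$ is never sampled, the two cases are indistinguishable, and any prediction has excess loss at least $2\epsilon$ in one of them. Hence $\delta\ge\frac12(1-8\epsilon)^n$, and $n=\Omega(\epsilon^{-1}\log(1/\delta))$. This also proves the theorem for bounded $K$.

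For large $K$ we use the following notion, in which $c>0$ depends only on $\Sigma$. An *$(m,\gamma)$-hard family* consists of a distribution $\nu$ on ranges, a range $R_0$, and at least $ce^{cm}$ selectivity functions $f_j$. These vanish on $R_0$, take values in $[c,1-c]$ on the support of $\nu$, and satisfy
$$c\gamma\le\|f_i-f_j\|_{L_2(\nu)}\le\gamma/c\qquad(i\ne j).$$

**Lemma 2.7.** *Suppose an $(m,\gamma)$-hard family exists, $m$ is sufficiently large, and $\epsilon<\eta c^2\gamma^2/4$. Then $(\epsilon,1/4)$-learning at noise level $\eta$ requires $\Omega(m/(\eta\gamma^2))$ samples.*

*Proof.* Let $Q_j$ output $(R_0,0)$ with probability $1-\eta$. Otherwise it draws $R\sim\nu$ and a Bernoulli label of mean $f_j(R)$. Then $f_j$ is optimal and has loss at most $\eta$. Any $f$ has excess loss at least $\eta\|f-f_j\|^2_{L_2(\nu)}$, so a successful output identifies $j$.

The Kullback–Leibler divergence between $Q_i$ and $Q_j$ is at most $\eta\|f_i-f_j\|_{L_2(\nu)}^2/(c(1-c))=O(\eta\gamma^2)$. Fano's inequality [27] gives $O(n\eta\gamma^2)+\log2\ge\frac34\log(ce^{cm})$. ∎

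It now suffices to construct hard families with
$$m=\Omega(\Phi(\gamma^{-2}))\tag{2}$$
along a sequence $\gamma\to0$ with bounded consecutive ratios. We can then choose $\gamma^2=\Theta(\epsilon/\eta)$ in Lemma 2.7 and obtain $n=\Omega(\Phi(K)/\epsilon)$.

**Range spaces from hash families.** Let $\mathcal F$ be a set of functions $U\to V$, where $|U|=k$ and $|V|=q\ge2$. Call $\mathcal F$ *pairwise independent* if the values of a uniformly random member are uniform and pairwise independent. The objects of our range space are the members of $\mathcal F$ and two further objects $\top,\bot$. The ranges are $R_0=\emptyset$ and
$$R_{u,v}=\{\varphi\in\mathcal F:\varphi(u)=v\}\cup\{\top\}.$$
The next lemma shows that a surplus of objects over ranges produces a logarithmic gain.

**Lemma 2.8.** *Let $\mathcal F$ be pairwise independent, $m=kq$ and $L\ge1$. Suppose that $|\mathcal F|\ge Lm$ and that distinct members agree in at most $k/L$ places. Then there is an $(m,\gamma)$-hard family, with $c$ an absolute constant and*
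$$\gamma^2=\frac{1+\log L}{kq^2}.$$

*Proof.* Define $b_\varphi\in\mathbb R^{U\times V}$ by $b_\varphi(u,v)=\mathbf 1[\varphi(u)=v]-1/q$. Its squared norm is $\kappa=k(1-1/q)\in[k/2,k]$.

For independent uniform $\varphi,\varphi'$, the inner product $T=\langle b_\varphi,b_{\varphi'}\rangle$ is the number of agreements minus $k/q$. Pairwise independence gives $\mathbb ET=0$ and $\mathbb ET^2\le k/q=k^2/m$.

Put $\beta^2=(1+\log L)/k$ and $\Delta=\beta k$, so that $\gamma=\Delta/m$. For a standard Gaussian vector $z\in\mathbb R^m$, define
$$\omega_\varphi=e^{\beta\langle z,b_\varphi\rangle-\beta^2\kappa/2},\qquad S_z=\mathbb E_\varphi\,\omega_\varphi,\qquad F_z=\mathbb E_\varphi\,\omega_\varphi b_\varphi .$$
Gaussian integration gives $\mathbb ES_z=1$ and $\mathbb E\langle z,F_z\rangle=\beta\kappa\ge\Delta/2$. It also gives
$$\mathbb E\|F_z\|^2=\mathbb E\big[Te^{\beta^2T}\big]=\mathbb E\big[T(e^{\beta^2T}-1)\big]\le\beta^2\,\mathbb E\big[T^2e^{\beta^2\max(T,0)}\big].$$
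If $\varphi\ne\varphi'$, then $\beta^2T\le(1+\log L)/L\le1$. The event $\varphi=\varphi'$ has probability at most $1/(Lm)$, and on it $T^2e^{\beta^2T}\le eLk^2$. Therefore
$$\mathbb E\|F_z\|^2\le2e\,\Delta^2/m .$$

Let $E$ be the event $\langle z,F_z\rangle\ge\Delta/4$. By Hölder's inequality and $\mathbb E\|z\|^4\le3m^2$,
$$\Delta/4\le\mathbb E\big[\langle z,F_z\rangle\mathbf 1_E\big]\le(2e\Delta^2/m)^{1/2}(3m^2)^{1/4}\Pr[E]^{1/4}.$$
So $\Pr[E]\ge2c_1$ for an absolute constant $c_1>0$. By Markov's inequality, there is an absolute constant $C$ such that, with probability at least $c_1$,
$$\langle z,F_z\rangle\ge\Delta/4,\qquad\|z\|\le C\sqrt m,\qquad\|F_z\|\le C\Delta/\sqrt m,\qquad S_z\le C .$$
Call such a vector $z$ *good*.

Among the $F_z$ with $z$ good, choose a maximal set $F_1,\dots,F_J$ with pairwise distances at least $\Delta/(8C\sqrt m)$. By maximality, every good $z$ has $\langle z,F_j\rangle\ge\Delta/8$ for some $j$. For fixed $j$, the Gaussian tail bound shows that this has probability at most $e^{-m/(128C^2)}$. Hence $J\ge c_1e^{m/(128C^2)}$.

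Each good $z$ defines a data distribution. Give mass $\omega_\varphi/(4C|\mathcal F|)$ to each $\varphi$, mass $\frac12-S_z/(4Cq)$ to $\top$, and the rest to $\bot$. The selectivity of $R_{u,v}$ is then
$$\frac12+\frac{F_z(u,v)}{4C}\in\Big[\frac14,\frac34\Big].$$
With $\nu$ uniform on the $R_{u,v}$, the functions obtained from $F_1,\dots,F_J$ have pairwise distances $\Theta(\Delta/m)=\Theta(\gamma)$. ∎

For each of (i)–(iii) we take one family $\mathcal F$ per odd prime $p$ and form the disjoint union of the range spaces, sharing $\top$, $\bot$ and $R_0$. A shattered set of size at least two contains neither $\top$ nor $\bot$, and it lies within one family. Bertrand's postulate gives bounded ratios between consecutive values of $\gamma$.

**Part (i).** Take all affine functions $\mathbb F_p^{\lambda-1}\to\mathbb F_p$, with $L=1$. They are pairwise independent, $|\mathcal F|=m=p^\lambda$ and $\gamma^2=p^{-\lambda-1}$. This gives (2).

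Suppose that $\varphi_0,\dots,\varphi_\lambda$ were shattered. They all agree at some $u^*$. For each $i\ge1$ there is a $u_i$ at which all but $\varphi_i$ agree and $\varphi_i$ differs. For $j\ge1$, the linear form $y\mapsto(\varphi_j-\varphi_0)(u^*+y)$ is nonzero at $u_i-u^*$ exactly when $i=j$. These $\lambda$ forms are thus linearly independent, which is impossible in dimension $\lambda-1$.

**Part (ii).** Take $U=V=\mathbb F_p^2$ and all maps $\varphi(u)=Mu+b$ with $M$ a *symmetric* $2\times2$ matrix. For $y\ne0$, the map $M\mapsto My$ is onto, so the family is pairwise independent.

Here $k=q=p^2$, $m=p^4$ and $|\mathcal F|=p^5$. Distinct maps agree on at most a line, so $L=p$ is admissible. Thus $\gamma^2=(1+\log p)/p^6$, which gives (2).

Suppose that $\varphi_1,\varphi_2,\varphi_3$ were shattered. Put $A=M_1-M_2$ and $B=M_2-M_3$. The three maps agree at some $u^*$, and each pair agrees at a point where the third differs. Subtracting $u^*$ from these points gives $y_1,y_2,y_3$ with
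$$Ay_1=0\ne By_1,\qquad By_2=0\ne Ay_2,\qquad Ay_3=-By_3\ne0 .$$
By the first two relations, $A$ and $B$ have rank one and different kernels. The image of a symmetric matrix is the orthogonal complement of its kernel, so their images are different lines. The third relation puts a nonzero vector in both images, a contradiction.

**Part (iii).** Take all polynomials of degree at most 2 on $\mathbb F_p^{\lambda-1}$. They are pairwise independent, $m=p^\lambda$ and $|\mathcal F|\ge p^{\lambda+1}$. By the Schwartz–Zippel lemma, $L=p/2$ is admissible. Thus $\gamma^2=\Theta(p^{-\lambda-1}\log p)$, which gives (2).

The trace of $R_{u,v}$ on $j$ members of one family is a zero pattern of $j$ polynomials $v-\varphi(u)$, each of degree at most 2 in $\lambda$ variables. Over any field there are at most $\binom{2j+\lambda}{\lambda}$ such patterns [22]. Summing over the families that meet a given set of objects shows that the union has shatter exponent at most $\lambda$.

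**Part (iv).** Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$. Let $\rho$ be obtained by applying the Laplacian $d$ times to $\chi$, and scale so that $|\rho|\le1$. For an integer $N$ and a vector $v$ indexed by $\{0,\dots,N-1\}^d$, put
$$\mu_v(x)=\sum_jv_j\,\rho(Nx-j),\qquad I(t)=\int|\hat\mu_v(\omega)|^2|\omega|^t\,d\omega .$$
The summands have disjoint supports, so Plancherel's theorem gives $I(t)=\Theta(N^{t-d}\|v\|^2)$ for $t\in\{-4d,0,4d\}$. Hölder's inequality extends the upper bound to all $|t|\le4d$. The inequality $I(0)^2\le I(t)I(-t)$ then extends the lower bound.

Let $\nu$ draw the halfspace $H=\{x:\theta\cdot x\ge b\}$, with $\theta$ uniform on the unit sphere and $b$ uniform in $[-\sqrt d,\sqrt d]$. Since $\int\mu_v=0$, the function $b\mapsto\int_H\mu_v$ vanishes outside this interval. Its Fourier transform at $u$ has modulus $|\hat\mu_v(u\theta)|/|u|$. Plancherel's theorem and polar coordinates give
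$$\mathbb E_{H\sim\nu}\Big(\int_H\mu_v\Big)^2=\Theta(I(-d-1))=\Theta(N^{-2d-1}\|v\|^2).\tag{3}$$

Put $m=N^d$. By the Varshamov–Gilbert bound [27], there are $e^{\Omega(m)}$ sign vectors $v$ with pairwise squared distances $\Theta(m)$. For each, take the equal mixture of the density $1+\mu_v$ on $[0,1]^d$ and the uniform distribution on the ball of radius $2\sqrt d$ about the origin. The second component keeps selectivities away from 0 and 1.

Let $R_0$ be any range that misses this ball. Applying (3) to differences of sign vectors yields a hard family with $\gamma^2=N^{-d-1}$, which gives (2).

For balls, replace $H$ by the ball of radius $r$ centered at $(b+r)\theta$. Our densities are bounded and have bounded support. So, as $r\to\infty$, the selectivities converge to those of $H$, uniformly in $\theta$ and $b$. A sufficiently large $r$ preserves the hard family.

**Part (v).** Here we rely on a known entropy estimate. Let $\mathcal C_d$ be the class of distribution functions of probability measures on $[0,1]^d$. For $d\ge2$, its log-covering number in $L_2([0,1]^d)$ at radius $\gamma\to0$ is
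$$\Theta(m_\gamma),\qquad m_\gamma=\gamma^{-1}\log^{d-1/2}(1/\gamma).\tag{4}$$
By the correspondence of Blei, Gao and Li [8], (4) follows from the small-ball estimate
$$-\log\Pr[\|\mathbb B_d\|_\infty\le u]=\Theta(u^{-2}\log^{2d-1}(1/u))$$
for the Brownian sheet $\mathbb B_d$. That estimate is due to Talagrand [26] for $d=2$. For $d\ge3$ it is established in the recent preprints [7] and [29, Corollary 1.4].

Take a $\gamma$-separated subset of $\mathcal C_d$ of size at least $e^{c'm_\gamma}$. By (4), for a large constant $C$, at most $e^{c'm_\gamma/2}$ balls of radius $C\gamma$ cover $\mathcal C_d$. One of them contains at least $e^{c'm_\gamma/2}$ members of the subset.

Mix each corresponding distribution, with weight $1/2$, with masses $1/4$ at the origin and $1/4$ at $(2,\dots,2)$. Let $\nu$ draw the box $[0,t]$ with $t$ uniform in $[0,1]^d$, and let $R_0$ be a distant box. This is an $(m_\gamma,\gamma)$-hard family, which gives (2) and completes the proof of Theorem 2.2. ∎

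## 3 LEARNING ALGORITHM

Theorem 2.1 applies to every approximate empirical minimizer over a convex family, and the finitely supported distributions form such a family. Two existing algorithms therefore attain its bounds without modification.

The first is the arrangement-based procedure of Hu et al. [14, Section 3.1], which places one point in each cell and solves a quadratic program for the weights. The second is the faster Monte Carlo algorithm of Agarwal et al. [1], run with additive error $\zeta$. For the latter, the algorithm's own failure probability is added to $\delta$.

By Theorem 2.2, both use an optimal number of training queries, up to a constant factor, for agnostic learning of boxes, halfspaces and balls.

## 4 RELATED WORK

**Selectivity learning.** The closest work is [14], which bounds the fat-shattering dimension through the low-crossing orderings of Chazelle and Welzl [11]. Wu et al. [30] treat signed measures and shifted workloads, and Shen et al. [23] treat online learning on finite domains. We know of no earlier matching lower bound in the model of [14].

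**Learning theory.** Our passage from local widths to ERM follows the localization method [6]. Splitting a convex hull into a low-dimensional part and a remainder appears in [10], where the subspace comes from a cover of the base class. Lemma 2.3 clusters the queries instead, and its minimax step is analogous to the reweighting in [11].

For $\eta=1$, part (b) of Theorem 2.1 follows from known convex-hull results [5, 10, 28]; what we add there is the dependence on $\eta$. The upper exponent $2-1/(\lambda+1)$, with extra logarithms, can also be obtained by combining [17] with [21], although we have not seen this recorded.

The bump construction in part (iv) is standard in nonparametric estimation [27], and the corresponding entropy exponent for halfspaces is known [24]. The pigeonhole step in part (v) is from [31]. Fang et al. [12] obtain the analogue of our agnostic upper bound for boxes on lattice designs. Part (c) allows every query distribution.

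**Discrepancy.** Alon et al. [2] relate shattering by convex combinations to discrepancy. Matoušek [15] and Alon, Rónyai and Szabó [3] showed that the logarithm in the dual shatter function bound for discrepancy is necessary. Part (iii) is a statistical counterpart of those results, and its use of quadratic polynomials follows [15].

Part (ii) needs the stronger restriction on the VC-dimension itself. Its algebraic ingredient is the classical absence of triangles in the symplectic generalized quadrangle [19]. The weights in Lemma 2.8 are a Gaussian version of Riesz products. The dyadic decomposition for boxes is familiar from Tusnády's problem [16, 18].

## 5 CONCLUSIONS AND FUTURE WORK

We have determined the optimal exponent for learning selectivity functions in every VC-dimension. We have also found the exact agnostic order for VC-dimensions one and two, for every integer shatter exponent at least two, and for the three standard query classes.

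Two gaps remain. For VC-dimension $\lambda\ge3$, our bounds differ by a factor of $\log^{\lambda/(\lambda+1)}K$. By part (iii), an argument that uses only the growth of the shatter function cannot remove it. In the nearly noise-free regime with $\delta>\epsilon$, our upper bound contains a term $\epsilon^{-1}\log(1/\epsilon)$ that the lower bound does not. We have also not optimized the dependence of the constants on $\lambda$ and $d$.
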